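# An Optimally Stable Form of Polynomial-time Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Aslan and Schuurmans gave a polynomial-time kernel regression estimator for bounded losses. It stays bounded under certain perturbations of one observation, and it is consistent for a restricted class of distributions. We determine how small the response to outliers can be when consistency is required for all distributions. For any efficiently computable sequence $a_n\to\infty$, we construct a deterministic polynomial-time estimator that is loss consistent for every distribution, with a bounded or unbounded kernel. Replacing any $m$ of the $n$ observations, on any sample, moves it by at most $a_n\min\{1,m/\sqrt n\}$ in RKHS norm. This is optimal for all $m$ simultaneously: for every even, non-constant loss in our class, no deterministic estimator can do the same with bounded $a_n$, whatever its running time.

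## 1 Introduction

A bounded loss limits what one observation can contribute to a regression objective, even when that observation has arbitrarily high leverage. It also makes the objective non-convex. The minimizer is then hard to compute, and it can jump between distant solutions when one observation changes.

Yu, Aslan and Schuurmans [1] addressed the computational difficulty with a convex relaxation in a reproducing kernel Hilbert space (RKHS). Their main theorem [1, Thm. 3] gives bounded response to a single outlier. It assumes that an unperturbed point meets an inlier condition, and it restricts how the outlier's response and leverage may diverge together. Their consistency theorem [1, Thm. 4] covers the clipped loss on mixtures of points that meet specific inlier or outlier conditions. They left stronger robustness and general consistency open.

Our main contribution is a different estimator that removes these restrictions and has the best possible order of response.

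| | Estimator of [1] | This paper |
|---|---|---|
| Running time | polynomial | polynomial |
| Outliers | one, under conditions | any number, arbitrary |
| Response | finite for each sample | at most $a_n\min\{1,m/\sqrt n\}$ on all samples |
| Consistency | restricted mixtures, clipped loss | all distributions, all bounded Lipschitz quasiconvex losses |
| Converse | none | $a_n\to\infty$ is necessary |

The estimator minimizes a regularized convex envelope of the empirical risk. We first add a small linear term, computed from the sample itself, which makes this relaxation nearly tight.

The closest earlier results each supply part of the conclusion. Regularized convex Lipschitz losses with bounded kernels have response $O(m/(\lambda n))$ [2, 3], but their consistency concerns the convex loss. Our converse shows that a bounded loss does not permit a comparable response. Feng, Fan and Suykens [4] study the breakdown of exact non-convex minimizers with unbounded kernels. Zhang, Lee, Wainwright and Jordan [5] minimize Lipschitz non-convex losses over a ball, to accuracy $\delta$, in randomized time $\exp(O(\delta^{-2}\log(1/\delta)))$ times a polynomial. They do not bound the effect of changing the sample. We obtain the same dependence on $\delta$ deterministically, together with such a bound.

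Several ingredients are borrowed. Random linear perturbations stabilize minimizers in expectation in follow-the-perturbed-leader methods [6, 7, 8]. Regularizing over mixtures of hypotheses appears in [9], and our iteration is the Frank–Wolfe method [10]. The converse uses a version of the Friedgut–Kalai–Naor argument [11]. Obstructions to other kinds of stability appear in [12, 13]. To our knowledge, the sample-generated perturbation, the resulting worst-case guarantee and the matching converse are new.

Another line of work bounds estimation error under contamination, given moment or conditioning assumptions on the clean design [14, 15, 16]. Those results answer a different question. As in [1], the response bound here concerns arbitrary samples, and we make no assumption on the distribution.

## 2 Preliminaries

Let $\kappa$ be a measurable kernel on $\mathcal X$ with separable RKHS $\mathcal H$. It may be unbounded. A sample $Z=((x_i,y_i))_{i\le n}$ has kernel matrix $K$ and response vector $\mathbf y$.

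Throughout, the loss $\rho:\mathbb R\to[0,1]$ is $L$-Lipschitz, with $L\ge1$, and quasiconvex, meaning that its sublevel sets are intervals. Up to normalization, this includes every loss in [1, Thm. 3]. Indeed, those losses have the form $\min_{0\le\eta\le1}\{\eta\ell(r)+\psi(\eta)\}$, which is a nondecreasing 1-Lipschitz function of a convex Lipschitz $\ell(r)$. The Geman–McClure loss and the clipped squared loss are also included.

An *$\eta$-minimizer* of a function is a point whose value is within $\eta$ of the infimum.

**Consistency:** For a distribution $P$ on $\mathcal X\times\mathbb R$, write
$$\mathcal R(f)=\mathbb E\,\rho(y-f(x)),\qquad \mathcal R_B=\inf_{\|f\|\le B}\mathcal R(f),\qquad \mathcal R^*=\inf_{f\in\mathcal H}\mathcal R(f).$$
An $\mathcal H$-valued estimator is *universally consistent* if $\mathbb E\,\mathcal R(\hat f_n)\to\mathcal R^*$ on i.i.d. samples from every $P$. This is equivalent to convergence in probability. All estimators are taken to be measurable.

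**Robustness:** We use a uniform, quantitative version of bounded response.

**Definition 1 (Response).** *The response of an estimator is*
$$\Delta_n(m)=\sup\{\|\hat f_n(Z)-\hat f_n(Z')\|:\ Z,Z'\text{ differ in at most }m\text{ positions}\}.$$
*For a randomized estimator, both samples use the same seed and the supremum also ranges over seeds.*

The function $\Delta_n$ is nondecreasing and subadditive. Finiteness of $\Delta_n(1)$ implies bounded response in the sense of [1].

**The dilemma:** Finiteness alone can be enforced by projecting onto a ball. The difficulty is to make the response small while remaining consistent. If the risk has two separated minimizers, choosing the empirically better one causes jumps, while averaging them can give a poor fit. The estimator must pass gradually from one to the other, yet rarely land in between.

## 3 Tilted M-estimation

Let $\mathbb B$ be the unit ball of $\mathcal H$. To *tilt* an objective $Q:\mathbb B\to\mathbb R$ is to replace it by $Q-\langle v,\cdot\rangle$. If $v$ is a sum of independent symmetric vectors, the near-minimizers of the tilted objective nearly agree on a fresh summand. This requires neither convexity of $Q$ nor a bound on the dimension.

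**Lemma 1.** *Let $Q:\mathbb B\to\mathbb R$ be bounded. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. symmetric elements of $\mathbb B$, and let $v=\tau\sum_{i\le N}\xi_i$ with $\tau>0$. Suppose that $\theta,\theta'\in\mathbb B$ and an event $\mathcal E$ are determined by $\xi_1,\dots,\xi_N$, and that on $\mathcal E$ both points are $\eta$-minimizers of $Q-\langle v,\cdot\rangle$. Then for every integer $l\ge1$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|\langle\xi,\theta-\theta'\rangle|\big]\le\sqrt8\left(\sqrt{\frac lN}+\frac{\eta}{\tau\sqrt l}\right).$$
(Proof in Appendix A.)

We will build the $\xi_i$ from the observations and take $\tau$ proportional to $N^{-1/2}$. One observation then changes the tilt by order $n^{-1/2}$.

## 4 Computationally Efficient Approximation

The parameters are a radius $B\ge1$, a leverage threshold $T\ge1$ and an integer $k\ge10$. Assume $n\ge k^{12}$, and put
$$\Lambda=LBT,\qquad \lambda=k^{-12},\qquad \pi_T=P(\kappa(x,x)>T^2).$$
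Reserve the last $5N$ observations, where $N=\lfloor n/(5k)\rfloor$, and let $n_1=n-5N$. Then
$$n_1\ge(1-1/k)n,\qquad N\ge n/(10k)\ge n/k^2\ge k^{10}. \tag{1}$$

**Reformulation:** Let $\phi(x)=\kappa(x,\cdot)/T$ if $\kappa(x,x)\le T^2$, and let $\phi(x)=0$ otherwise. Write $\phi_i=\phi(x_i)\in\mathbb B$. The function
$$\ell_y(t)=\rho(y-BTt)/\Lambda$$
is 1-Lipschitz and quasiconvex, with values in $[0,1/\Lambda]$. For $\theta\in\mathbb B$, define
$$r(\theta)=\mathbb E\,\ell_y(\langle\theta,\phi(x)\rangle),\qquad \hat r(\theta)=\frac1{n_1}\sum_{i\le n_1}\ell_{y_i}(\langle\theta,\phi_i\rangle).$$
Splitting according to whether $\kappa(x,x)\le T^2$ gives
$$\mathcal R(B\theta)-\mathcal R_B\le\Lambda\Big(r(\theta)-\inf_{\mathbb B}r\Big)+\pi_T. \tag{2}$$

We replace $\hat r$ by a polynomial in few variables that depends stably on the sample. Let
$$C=\frac1{n_1}\sum_{i\le n_1}\phi_i\otimes\phi_i,\qquad g(s)=\min\{1,(k^2s-1)_+\},\qquad G=g(C).$$
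Since $\operatorname{tr}C\le1$, the operator $G$ has rank less than $k^2$. For $t\in[-1,1]$, let $p_y(t)=\mathbb E\,\ell_y(U_t)$, where $U_t$ is the average of $k^2$ independent signs with mean $t$. This is the Bernstein polynomial of $\ell_y$, of degree at most $k^2$. Set
$$Q(\theta)=\frac1{n_1}\sum_{i\le n_1}p_{y_i}(\langle\theta,G\phi_i\rangle).$$

To construct the tilt, divide the reserved observations into $N$ consecutive blocks of five. Within a block, number the observations $1,\dots,5$ and compare the pairs
$$(y_1,\langle\phi_1,\phi_2\rangle)\quad\text{and}\quad(y_3,\langle\phi_3,\phi_4\rangle)$$
lexicographically. Let $e$ be $1$, $-1$ or $0$ according as the first is larger, smaller or equal. The block contributes $\xi=e\phi_5$. With $\Pi$ denoting projection onto the ball of radius $k$, put
$$v=k^{-2}\,\Pi\Big(N^{-1/2}\sum_{i\le N}\xi_i\Big).$$
In particular, $\|v\|\le1/k$ on every sample.

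**Lemma 2.** *On every sample, $\sup_{\mathbb B}|Q-\hat r|\le(1+\sqrt2)/k$. If two samples differ in at most $m$ positions, then*
$$\sup_{\mathbb B}|Q-Q'|\le\frac{(1+2k^2)m}{n_1},\qquad \|v-v'\|\le\frac{2m}{k^2\sqrt N}.$$
(Proof in Appendix A.)

**Relaxation:** For a finitely supported probability measure $\mu$ on $\mathbb B$ with mean $\bar\theta_\mu$, define
$$J(\mu)=\int Q\,d\mu-\langle v,\bar\theta_\mu\rangle+\frac\lambda2\|\bar\theta_\mu\|^2 .$$
Minimizing $J$ amounts to minimizing the tilted convex envelope of $Q$ with a Tikhonov penalty. Start from $\bar\theta_0=0$. For $t=1,\dots,n^2$, choose
$$\theta_t=\text{a }\tfrac1n\text{-minimizer over }\mathbb B\text{ of }\ Q(\theta)-\langle v-\lambda\bar\theta_{t-1},\theta\rangle, \tag{3}$$
and set $\bar\theta_t=(\theta_1+\dots+\theta_t)/t$. Let $\mu_t$ be the uniform measure on $\theta_1,\dots,\theta_t$. The statistical and response bounds hold for any deterministic measurable choice in (3). Appendix E gives an efficient one.

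**Lemma 3.** *On every sample, $\mu_{n^2}$ is a $(2/n)$-minimizer of $J$. Each $\theta_t$ is a $3\lambda$-minimizer of $Q-\langle v,\cdot\rangle$ and a $(7/k)$-minimizer of $\hat r$.* (Proof in Appendix A.)

**Rounding:** The estimator is the rescaled mean
$$\hat f=B\bar\theta_{n^2}.$$
Averaging good solutions can increase a non-convex risk. Because of the tilt, the increase here is small.

**Lemma 4.** *For an i.i.d. sample from any $P$,*
$$\mathbb E\,r(\bar\theta_{n^2})\le\mathbb E\max_t r(\theta_t)+14/k.$$
(Proof in Appendix A.)

## 5 Properties

We first give finite-sample guarantees, and then choose the parameters to obtain the main theorem.

**Tractability:** For running-time statements, the inputs and parameters are rational, and $\rho$ can be evaluated to $b$ bits in time polynomial in $b$ and the length of its argument.

**Theorem 1.** *The estimator can be written as $\hat f=\sum_i\alpha_i\kappa(x_i,\cdot)$, with $\boldsymbol\alpha$ computed deterministically from $(K,\mathbf y)$ in time $k^{O(k^2)}$ times a fixed polynomial in the input length.* (Proof in Appendix E.)

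**Robustness:** No condition is placed on the outliers.

**Theorem 2.** *(i) For every $m\ge1$,*
$$\Delta_n(m)\le B\min\{2,\ 5k^{11}m/\sqrt n\}.$$
*(ii) Let $Z$ be i.i.d. from $P$. With probability at least $1-e^{-n/(10k^2)}$, the following holds for all $\varepsilon\in[0,1]$ and all $Z'$ differing from $Z$ in at most $\varepsilon n$ positions:*
$$\hat f(Z')\in\operatorname{conv}\{f:\ \|f\|\le B,\ \ \mathcal R(f)\le\mathcal R_B+2\varepsilon+12\Lambda/k+\pi_T\}.$$
(Proof in Appendix B.)

Part (ii) is informative even for a constant fraction of outliers. For example, suppose that $\mathcal H$ is finite-dimensional, that $P(f(x)=0)=0$ for all $f\ne0$, and that $\rho(r)\to1$ as $|r|\to\infty$. Compactness of the unit sphere and dominated convergence give $\mathcal R(f)\to1$ as $\|f\|\to\infty$. Now fix $\varepsilon<(1-\mathcal R^*)/2$, and let $B,T\to\infty$ with $\Lambda/k\to0$. The set in (ii) is then eventually contained in one fixed bounded set, although the radius $B$ diverges.

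**Consistency:** The risk bound is uniform over kernels and distributions.

**Theorem 3.** *For an i.i.d. sample from any $P$,*
$$\mathbb E\,\mathcal R(\hat f)\le\mathcal R_B+\frac{22\,LBT}{k}+\pi_T.$$
(Proof in Appendix C.)

These three results combine to give the main theorem.

**Theorem 4.** *Let $a_n\to\infty$ be a positive sequence computable in time polynomial in $n$. For every kernel and loss as in Section 2, there is a deterministic, polynomial-time, universally consistent estimator with*
$$\Delta_n(m)\le a_n\min\{1,\ m/\sqrt n\}\qquad\text{for all }1\le m\le n.$$
(Proof in Appendix C.)

**Optimality:** The factor $a_n$ may diverge as slowly as desired, but it cannot be removed at any value of $m$.

**Theorem 5.** *Suppose in addition that $\rho$ is even and non-constant. A universally consistent estimator, with any running time, satisfies*
$$\min_{1\le m\le n}\ \frac{\Delta_n(m)}{\min\{1,m/\sqrt n\}}\longrightarrow\infty$$
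*in each of the following cases.*

*(i) The kernel is the linear kernel on $[-1,1]$, and $\hat f=\sum_i\alpha_i\kappa(x_i,\cdot)$, where $\boldsymbol\alpha$ depends only on $(K,\mathbf y)$ and possibly an independent random seed.*

*(ii) The kernel is the linear kernel on the ball of radius 2 in $\ell_2$, and the estimator is any deterministic function of the sample.*

(Proof in Appendix D.)

Case (i) includes estimators of the form used in [1] and here. Case (ii) shows that access to explicit coordinates does not help a deterministic estimator. Both cases assume consistency only for each fixed distribution, with no uniform rate.

## 6 Conclusion

Polynomial time, universal consistency for a bounded loss, and vanishing response to an arbitrary leverage point can be achieved together. For deterministic estimators over general kernels, the optimal response to $m$ outliers is $\min\{1,m/\sqrt n\}$, up to a factor that must diverge but may do so arbitrarily slowly. Unlimited computation does not improve it.

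The result is theoretical, and its constants are too large for practical use. For fixed $B$ and $T$, polynomial running time allows the term $22LBT/k$ to decrease only as $\sqrt{\log\log n/\log n}$. Some limitation of this kind is to be expected: for a ramp loss, minimization over a ball in time polynomial in the inverse accuracy would imply NP = RP [5]. As in [1], the scale is treated as known. The estimator is not regression equivariant, and it depends on the order of the observations. Theorem 5 does not cover estimators that use both external randomness and information beyond $(K,\mathbf y)$.

---

# Supplement

Appendix A proves the four lemmas. Appendices B and C treat robustness and consistency, Appendix D proves the converse, and Appendix E covers computation.

## A Deriving the Estimator

### A.1 Proof of Lemma 1

The function $\Psi(w)=\sup_{\theta\in\mathbb B}\{\langle w,\theta\rangle-Q(\theta)\}$ is convex and 1-Lipschitz. Let $z=\tau\sum_{i=N+1}^{N+l}\xi_i$. On $\mathcal E$,
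$$\Psi(v+z)\ge\Psi(v)-\eta+\langle z,\theta\rangle,\qquad \Psi(v-z)\ge\Psi(v)-\eta-\langle z,\theta'\rangle,$$
and the same holds with $\theta$ and $\theta'$ exchanged. Second differences of $\Psi$ are nonnegative, so both on and off $\mathcal E$,
$$\mathbf 1_{\mathcal E}|\langle z,\theta-\theta'\rangle|\le\Psi(v+z)+\Psi(v-z)-2\Psi(v)+2\eta. \tag{4}$$

By exchangeability, $\mathbb E[v\mid v+z]=\frac N{N+l}(v+z)$. Also $\mathbb E\|v+z\|\le\tau\sqrt{N+l}$. Jensen's inequality and the Lipschitz property give
$$\mathbb E\Psi(v)\ge\mathbb E\Psi\Big(\tfrac N{N+l}(v+z)\Big)\ge\mathbb E\Psi(v+z)-\frac{\tau l}{\sqrt N}.$$
Since $v-z$ and $v+z$ have the same law, the right side of (4) has expectation at most $2\tau l/\sqrt N+2\eta$.

For i.i.d. symmetric real variables $X_i$, Khintchine's inequality [17] and Cauchy–Schwarz give
$$\mathbb E\Big|\sum_{i\le l}X_i\Big|\ge2^{-1/2}\,\mathbb E\Big(\sum_{i\le l}X_i^2\Big)^{1/2}\ge\sqrt{l/2}\ \mathbb E|X_1|.$$
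Apply this conditionally on $\xi_1,\dots,\xi_N$. It shows that the left side of (4) has expectation at least $\tau\sqrt{l/2}\,\mathbb E[\mathbf 1_{\mathcal E}|\langle\xi,\theta-\theta'\rangle|]$. Dividing by $\tau\sqrt{l/2}$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Since $U_t$ has mean $t$ and variance at most $k^{-2}$, we have $|p_y-\ell_y|\le1/k$ on $[-1,1]$. A monotone coupling gives $\mathbb E|U_t-U_{t'}|=|t-t'|$, so $p_y$ is 1-Lipschitz there. Its values lie in $[0,1]$.

We have $\|G\|_{\rm op}\le1$, and $s(1-g(s))^2\le2/k^2$ for $s\ge0$. Therefore
$$\frac1{n_1}\sum_{i\le n_1}|\langle\theta,(I-G)\phi_i\rangle|\le\langle\theta,(I-G)C(I-G)\theta\rangle^{1/2}\le\frac{\sqrt2}k .$$
This proves the approximation bound.

For two samples, work in the finite-dimensional span of all their features. Let $(s_i,u_i)$ and $(s'_j,u'_j)$ be orthonormal eigensystems of $C$ and $C'$. Since $g$ is $k^2$-Lipschitz,
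$$\|g(C)-g(C')\|_{\rm HS}^2=\sum_{i,j}(g(s_i)-g(s'_j))^2\langle u_i,u'_j\rangle^2\le k^4\|C-C'\|_{\rm HS}^2. \tag{5}$$
As $\|C-C'\|_{\rm HS}\le2m/n_1$, each summand of $Q$ belonging to an unchanged observation moves by at most $2k^2m/n_1$. Each of the at most $m$ other summands moves by at most 1. This gives the bound on $Q-Q'$.

Finally, at most $m$ of the $\xi_i$ change, each by at most 2, and $\Pi$ is nonexpansive. This gives the bound on $v-v'$. ∎

### A.3 Proof of Lemma 3

Let $J^*=\inf J$, and define the affine functional
$$J_t(\mu)=\int\big(Q(\theta)-\langle v-\lambda\bar\theta_{t-1},\theta\rangle\big)\,d\mu(\theta)-\frac\lambda2\|\bar\theta_{t-1}\|^2 .$$
Then $J(\mu)=J_t(\mu)+\frac\lambda2\|\bar\theta_\mu-\bar\theta_{t-1}\|^2$. In particular $J_t\le J$, so (3) gives $J_t(\delta_{\theta_t})\le J^*+1/n$. Using $\|\bar\theta_t-\bar\theta_{t-1}\|\le2/t$, we obtain
$$tJ(\mu_t)\le(t-1)J(\mu_{t-1})+J^*+\frac1n+\frac{2\lambda}t,$$
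where the first term is absent for $t=1$. Summing over $t$ yields
$$J(\mu_{n^2})\le J^*+\frac1n+\frac{2\lambda(1+2\ln n)}{n^2}\le J^*+\frac2n .$$

The term $\lambda\langle\bar\theta_{t-1},\theta\rangle$ varies by at most $2\lambda$ on $\mathbb B$, and $1/n\le\lambda$. Hence $\theta_t$ is a $3\lambda$-minimizer of $Q-\langle v,\cdot\rangle$. Removing the tilt costs at most $2/k$, and passing to $\hat r$ costs at most $2(1+\sqrt2)/k$. The total is below $7/k$. ∎

### A.4 Proof of Lemma 4

The signs $e$ are symmetric and independent of the fifth observation in their block. Thus the $\xi_i$ are i.i.d. and symmetric, and they are independent of $Q$. Put $q=\Pr(e\ne0)$. For fixed $w\in\mathcal H$,
$$\mathbb E|\langle\xi,w\rangle|=q\,\mathbb E|\langle\phi(x),w\rangle|. \tag{6}$$

*Case 1: $q\ge k^{-4}$.* Let $\mathcal E$ be the event that $\Pi$ leaves its argument unchanged. By Chebyshev's inequality, $\Pr(\mathcal E^c)\le k^{-2}$. Condition on the first $n_1$ observations, and apply Lemma 1 to $\theta_t$ and $\theta_1$ with
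$$\tau=k^{-2}N^{-1/2},\qquad \eta=3k^{-12},\qquad l=\lceil Nk^{-10}\rceil .$$
By (1), $k^{-10}\le l/N\le2k^{-10}$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal E}|\langle\xi,\theta_t-\theta_1\rangle|\big]\le\sqrt8(\sqrt2+3)k^{-5}\le13k^{-5}.$$
Because $\ell_y$ is 1-Lipschitz,
$$r(\bar\theta_{n^2})-r(\theta_1)\le n^{-2}\sum_t\mathbb E_x|\langle\phi(x),\theta_t-\theta_1\rangle|.$$
By (6), the event $\mathcal E$ contributes at most $13k^{-5}/q\le13/k$ to the expectation of the left side. Its complement contributes at most $k^{-2}$.

*Case 2: $q<k^{-4}$.* Here the tilt may be negligible, but the risk is almost quasiconvex.

Let $(x,y)$ and $x'$ be independent draws, and write $\phi=\phi(x)$, $\phi'=\phi(x')$ and $\bar\phi=\mathbb E\phi$. Two independent copies of $(y,\langle\phi,\phi'\rangle)$ agree with probability $1-q$. This pair therefore has an atom $(y_0,c_0)$ of mass at least $1-q$.

Centering in both variables is an orthogonal projection on $L^2(P_x\otimes P_x)$. It sends $\langle\phi,\phi'\rangle-c_0$ to $\langle\phi-\bar\phi,\phi'-\bar\phi\rangle$. So the covariance operator $\Sigma$ of $\phi$ satisfies
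$$\|\Sigma\|_{\rm HS}^2=\mathbb E\langle\phi-\bar\phi,\phi'-\bar\phi\rangle^2\le\mathbb E(\langle\phi,\phi'\rangle-c_0)^2\le4q .$$
For every $\theta\in\mathbb B$, it follows that
$$|r(\theta)-\ell_{y_0}(\langle\theta,\bar\phi\rangle)|\le q+\|\Sigma\|_{\rm op}^{1/2}\le q+(4q)^{1/4}\le2/k.$$
Quasiconvexity of $\ell_{y_0}$ now gives $r(\bar\theta_{n^2})\le\max_tr(\theta_t)+4/k$ on every sample. ∎

## B Robustness

### B.1 Proof of Theorem 2(i)

Let $J,J'$ be the objectives for the two samples and $\mu,\mu'$ the final measures. Put $d=\|\bar\theta_\mu-\bar\theta_{\mu'}\|$, so $d\le2$. By Lemma 3,
$$J(\mu)-\frac2n\le J\Big(\frac{\mu+\mu'}2\Big)=\frac{J(\mu)+J(\mu')}2-\frac\lambda8d^2 .$$
Add the corresponding inequality for $J'$ and $\mu'$, and use Lemma 2 and (1):
$$\frac\lambda4d^2\le\sup_{\mathbb B}|Q-Q'|+\frac d2\|v-v'\|+\frac4n\le\frac{3k^2m}n+\frac{md}{k\sqrt n}.$$
An inequality $d^2\le\alpha d+\beta$ with $\alpha,\beta\ge0$ implies $d\le\alpha+\sqrt\beta$. Hence
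$$d\le\frac{4k^{11}m}{\sqrt n}+k^7\sqrt{\frac{12m}n}\le\frac{5k^{11}m}{\sqrt n}.$$
Multiplying by $B$ completes the proof. ∎

### B.2 Proof of Theorem 2(ii)

On the clean sample, let
$$D=\sup_{\mathbb B}(r-\hat r)+\sup_{\mathbb B}(\hat r-r).$$
Every $\eta$-minimizer of $\hat r$ is an $(\eta+D)$-minimizer of $r$. By symmetrization and contraction [18], with independent fair signs $\epsilon_i$,
$$\mathbb ED\le\frac4{n_1}\,\mathbb E\Big\|\sum_{i\le n_1}\epsilon_i\phi_i\Big\|\le\frac4{\sqrt{n_1}}\le\frac1{2k}. \tag{7}$$
One observation changes $D$ by at most $2/n_1$. The bounded differences inequality gives
$$\Pr(D>1/k)\le e^{-n_1/(8k^2)}\le e^{-n/(10k^2)}.$$

Assume $D\le1/k$. Replacing $\varepsilon n$ observations changes $\Lambda\hat r$ uniformly by at most $\varepsilon n/n_1\le\varepsilon+2/k$. Lemma 3, applied to $Z'$, therefore shows that each of its iterates satisfies
$$\Lambda\Big(r(\theta_t)-\inf_{\mathbb B}r\Big)\le\frac{7\Lambda}k+2\varepsilon+\frac4k+\frac\Lambda k\le2\varepsilon+\frac{12\Lambda}k .$$
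By (2), every $B\theta_t$ belongs to the sublevel set in the theorem, and $\hat f(Z')$ is their average. ∎

## C Consistency

### C.1 Proof of Theorem 3

Lemma 3 gives $\max_tr(\theta_t)\le\inf_{\mathbb B}r+7/k+D$. By (7) and Lemma 4,
$$\mathbb E\,r(\bar\theta_{n^2})\le\inf_{\mathbb B}r+22/k.$$
Now apply (2). ∎

### C.2 Proof of Theorem 4

Let $j=j_n$ be the largest nonnegative integer such that
$$5j^{34}\le a_n,\qquad j^7\le\ln n,\qquad j^{36}\le n.$$
Then $j_n\to\infty$. If $j<3$, output zero. Otherwise use $B=T=j$ and $k=j^3$, which satisfy $k\ge10$ and $n\ge k^{12}$.

Since $k^2\ln k=O(\ln n)$, Theorem 1 gives polynomial running time. Since $5Bk^{11}=5j^{34}\le a_n$, Theorem 2(i) gives the response bound. Finally, Theorem 3 gives
$$0\le\mathbb E\,\mathcal R(\hat f)-\mathcal R^*\le(\mathcal R_j-\mathcal R^*)+\frac{22L}j+P(\kappa(x,x)>j^2).$$
Each term tends to zero for every $P$. ∎

## D Optimality

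### D.1 Preparations

Put $m_n=\lceil\sqrt n\rceil$. Monotonicity gives $\Delta_n(m_n)\le\Delta_n(m)$ for $m\ge\sqrt n$. Subadditivity gives $\Delta_n(m_n)\le2(\sqrt n/m)\Delta_n(m)$ for $m<\sqrt n$. It therefore suffices to prove that $\Delta_n(m_n)\to\infty$.

**Lemma 5.** *Let $\hat f$ be deterministic and the sample i.i.d. If $\hat f$ falls in each of two sets with probability at least $1/8$, the distance between those sets is at most $3\Delta_n(m_n)$.*

*Proof.* Let $H$ be the Hamming distance from the sample to the first event. By bounded differences, each tail of $H-\mathbb EH$ at level $t$ has probability at most $e^{-2t^2/n}$. For $t=1.5\sqrt n$ this is less than $1/8$. Since $\Pr(H=0)\ge1/8$, we get $\mathbb EH\le1.5\sqrt n$, and then $\Pr(H>3\sqrt n)<1/8$. Some sample in the second event is thus within $3m_n$ replacements of a sample in the first. ∎

Let $u$ be standard normal, and put $h(t)=\mathbb E\rho(u+t)$.

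**Lemma 6.** *The function $h$ is even and strictly increasing on $[0,\infty)$. For sufficiently large $A$, the function*
$$W(t)=\tfrac12\big(h(t-A)+h(t+A)\big)$$
*has exactly two minimizers $\pm t_0$, with $t_0>0$. Moreover, $W(t)\to W(t_0)$ forces $|t|\to t_0$.*

*Proof.* Up to an additive constant, $\rho$ is a nonzero positive mixture of the indicators of $\{|r|>b\}$, $b>0$. Each $\Pr(|u+t|>b)$ is strictly increasing in $|t|$, which gives the first claim.

We have $h''(t)=\mathbb E[\rho(u+t)(u^2-1)]$. Thus $h''(0)=\operatorname{Cov}(\rho(u),u^2)>0$. As $t\to\infty$, $h''(t)\to0$ and $h(t)\to\sup\rho$.

Choose $\gamma>0$ with $h''\ge h''(0)/2$ on $[-\gamma,\gamma]$. For large $A$, the function $W$ is strictly convex on $[A-\gamma,A+\gamma]$. For $t\ge0$ outside this interval and large $A$,
$$2W(t)\ge h(\gamma)+h(A)>h(0)+\sup\rho\ge2W(A),$$
with a gap independent of $t$. The remaining claims follow because $W$ is even and continuous. ∎

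Fix such an $A$ for the rest of this appendix.

### D.2 Proof of Theorem 5(i)

Fix $\gamma\in(0,1]$. Let $x=\pm\gamma$ with equal probability, and let $y=A+u$ independently. The slope $w$ has risk $W(\gamma w)$, so consistency gives
$$\Pr\big(|\hat w|>t_0/(2\gamma)\big)\to1 .$$
For each large $n$, fix a seed for which this probability is at least $1/4$.

Negating every $x_i$ preserves $(K,\mathbf y)$ and the law of the sample, but it negates $\hat w=\sum_i\alpha_ix_i$. Each of the events $\hat w>t_0/(2\gamma)$ and $\hat w<-t_0/(2\gamma)$ thus has probability at least $1/8$. Lemma 5 gives $\Delta_n(m_n)\ge t_0/(3\gamma)$ for all large $n$. Since $\gamma$ is arbitrary, $\Delta_n(m_n)\to\infty$. ∎

### D.3 A family with infinitely many separated solutions

Let $c_1,c_2,\dots$ be a dense sequence in $(0,1/2)$. Let $\zeta_j$ be independent signs with means $c_j$. For $s\in(0,t_0/2)$, let $P_s$ be the equal mixture of the following two laws:

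- $x=(1,\,2^{-1}(\zeta_1-c_1),\,2^{-2}(\zeta_2-c_2),\dots)$ and $y=\pm A+u$, where the fair sign, $u$ and $x$ are independent;
- $x=(1,0,0,\dots)$ and $y=s+u$.

All inputs have norm at most 2, and $s\mapsto P_s$ is continuous in total variation.

For $w=(w_0,w_1,\dots)\in\ell_2$, put
$$b_j=2^{-j}w_j,\qquad F=b_0+\sum_{j\ge1}b_j(\zeta_j-c_j).$$
The risk of $w$ under $P_s$ is
$$\tfrac12\mathbb EW(F)+\tfrac12h(b_0-s).$$
Its infimum is $\frac12W(t_0)+\frac12h(0)$, which is approached by $F=t_0\zeta_j$ as $t_0c_j\to s$.

For $j\ge1$, define
$$V_j=\{w:\ |b_j|>3t_0/4,\ \ |b_i|<t_0/4\text{ for all }i\notin\{0,j\}\}.$$
These sets are disjoint. Comparing $j$th coordinates gives
$$\operatorname{dist}(V_j,V_i)\ge2^{j-1}t_0\qquad(i\ne j). \tag{8}$$

**Lemma 7.** *Fix $s\in(0,t_0/2)$ and $\gamma>0$. Every $w$ with sufficiently small excess risk under $P_s$ belongs to some $V_j$ with $|t_0c_j-s|<\gamma$.*

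*Proof.* It suffices to consider an arbitrary sequence of vectors whose excess risk tends to zero. All limits below are along this sequence. By Lemma 6, $b_0\to s$ and $|F|\to t_0$ in probability.

Put $\beta_j=b_j\sqrt{1-c_j^2}$ and $\sigma^2=\operatorname{Var}F=\sum_{j\ge1}\beta_j^2$. Since $1-c_j^2\ge3/4$, Hoeffding's inequality bounds the fourth and eighth moments of $F-b_0$ by constant multiples of $\sigma^4$ and $\sigma^8$. By the Paley–Zygmund inequality, $\Pr(|F-b_0|\ge\sigma/2)$ is bounded below by a positive constant. Hence $\sigma$ stays bounded, and $F^4$ is uniformly integrable. Consequently
$$\operatorname{Var}(F^2)\to0,\qquad \sigma^2\to t_0^2-s^2>0 .$$

Let $\chi_j=(\zeta_j-c_j)/\sqrt{1-c_j^2}$. The products $\chi_i\chi_j$, $i<j$, are orthonormal and centered, and $\mathbb E[F^2\chi_i\chi_j]=2\beta_i\beta_j$. Bessel's inequality gives
$$\operatorname{Var}(F^2)\ge4\sum_{i<j}\beta_i^2\beta_j^2\ge2\sigma^2\Big(\sigma^2-\max_j\beta_j^2\Big).$$
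Let $j$ attain the maximum; it may vary along the sequence. Then $\sum_{i\notin\{0,j\}}b_i^2\to0$, while $|b_j|$ stays away from zero.

Up to an error that vanishes in $L^2$, the variable $F$ therefore takes the two values $b_0-b_jc_j\pm b_j$, each with probability at least $1/4$. Both absolute values tend to $t_0$. The two values stay apart, so they eventually have opposite signs. It follows that $|b_j|\to t_0$ and $b_0-b_jc_j\to0$. Thus $w\in V_j$ eventually, and $t_0c_j\to s$. ∎

### D.4 Proof of Theorem 5(ii)

Suppose that $\Delta_n(m_n)\le M$ for all $n$ in an infinite set $\mathcal N$. Choose $j_0$ with $2^{j_0-1}t_0>3M$. Choose a nondegenerate closed interval $I_0\subset(0,t_0/2)$ that avoids $t_0c_1,\dots,t_0c_{j_0}$.

Write $p_{n,j}(s)=P_s^n(\hat w\in V_j)$. By continuity in total variation, these functions are continuous in $s$, as are their sums over any set of indices $j$. Consistency and Lemma 7 give
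$$\sum_{j:\,|t_0c_j-s|<\gamma}p_{n,j}(s)\longrightarrow1\qquad\text{for all }s\in I_0,\ \gamma>0. \tag{9}$$
In particular, $I_0$ is the union over $n_0$ of the closed sets
$$\Big\{s\in I_0:\ \sum_{j>j_0}p_{n,j}(s)\ge\tfrac78\ \text{ for all }n\ge n_0\Big\}.$$
By the Baire category theorem, one of these sets contains a nondegenerate interval $I$. Fix the corresponding $n_0$.

Let $n\in\mathcal N$ with $n\ge n_0$, and let $s\in I$. We claim that $p_{n,j}(s)>5/8$ for some $j>j_0$. If not, collect indices $j>j_0$ in order until their total probability first reaches $1/8$. That total is at most $3/4$, so the remaining indices also have total probability at least $1/8$. By (8), the two corresponding unions of sets $V_j$ are more than $3M$ apart. This contradicts Lemma 5 and proves the claim.

For such $n$, the sets $\{s\in I:p_{n,j}(s)>5/8\}$ are relatively open and disjoint, and they cover $I$. Since $I$ is connected, a single index $j_n$ works for all $s\in I$. By (9), $t_0c_{j_n}\to s$ along $\mathcal N$ for every $s\in I$. A sequence cannot have two limits, so we have a contradiction. Hence $\Delta_n(m_n)\to\infty$. ∎

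## E Computation

We use the following result of Renegar [19]. Consider a system of $S$ polynomial inequalities in $\nu$ real variables, of degree at most $d\ge2$, with integer coefficients of $b$ bits. Its feasibility can be decided in $(Sd)^{O(\nu)}\operatorname{poly}(b)$ bit operations.

**Proof of Theorem 1.** It suffices to implement (3). The leverage tests and the signs $e$ are exact rational comparisons.

*Coordinates.* Rational Gram–Schmidt on the kernel matrix gives an orthogonal basis for the span of the $\phi_i$. After normalization, the coordinates of $\phi_i$, $C$ and $v$ can be computed to $b$ bits in time polynomial in $b$ and the input length.

*The filter.* A Jacobi rotation on the largest off-diagonal entry removes at least an $n^{-2}$ fraction of the squared off-diagonal norm. Polynomially many rotations therefore give a basis in which $C$ is within $2^{-b}$, in Hilbert–Schmidt norm, of its diagonal part $\tilde C$. The operator $g(\tilde C)$ has rank less than $k^2$. By (5), using it in place of $G$ changes $Q$ by at most $k^22^{-b}$. No eigenvalue gap is needed.

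*Minimization.* After this replacement, the objective in (3) depends only on the coordinates of $\theta$ in the range of $g(\tilde C)$ and on one further coordinate for the linear term. It is a polynomial of degree at most $k^2$ in at most $k^2$ variables, and it is 2-Lipschitz on the unit ball. It has $k^{O(k^2)}$ coefficients, each of magnitude at most $k^{O(k^2)}$. They can be computed to $b$ bits within the claimed time.

Use Renegar's procedure to bisect on the objective value, and then on the coordinates, always keeping a box that meets the chosen sublevel set within the unit ball. Each test involves $O(k^2)$ inequalities and costs $k^{O(k^2)}\operatorname{poly}(b)$. Take the center of the final box, shrink it slightly so that it lies inside the ball, and round its coefficients in terms of the $\phi_i$.

A precision $b$ polynomial in $k$ and the input length makes the total objective error less than $1/n$. The resulting point is a valid choice in (3) for the exact $Q$ and $v$, so all the preceding bounds apply to the computed estimator. Repeating this step $n^2$ times and averaging the coefficient vectors gives $\boldsymbol\alpha$ within the stated time. ∎
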